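# Seed Minimization in Undirected Independent Cascade Networks Is NP-Hard to Approximate Within Any Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Target Set Selection (MINTSS) asks for the fewest seeds that achieve a given expected spread. Minimum Propagation Time (MINTIME) asks how quickly a given number of seeds can achieve it. Under the independent cascade model, greedy algorithms solve both problems with a logarithmic overrun in the budget and a small shortfall in coverage. The matching lower bounds depend on one-way influence. On undirected networks, the known hardness results exclude only overrun factors close to 1.

We show that no constant overrun suffices on undirected networks. Fix an edge probability $p\in(0,1)$ and a constant $\beta\ge1$. Unless P = NP, there is an $\epsilon>0$ such that no polynomial time algorithm attains a $1-\epsilon$ fraction of the required coverage with $\beta$ times the optimal number of seeds. This holds with unit costs, with probability $p$ on every edge, and with degrees bounded in terms of $p$ and $\beta$. The same bound holds for MINTIME, however much extra time is allowed. The proof encodes set cover in rare failures of the cascade, using a gadget from the disproof of the bunkbed conjecture. The shortfall $\epsilon$ is extremely small, and we do not obtain a logarithmic lower bound.

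**Keywords:** Social Networks · Influence Propagation · Undirected Networks · Inapproximability · Percolation · MINTSS · MINTIME

## 1 Introduction

A viral marketing campaign is governed by its budget, its coverage and its duration. Kempe et al. (2003) fixed the budget and maximized the coverage, a problem known as MAXINF. Goyal et al. (2010) fixed the coverage and minimized either the budget (MINTSS) or the duration (MINTIME). They showed that a greedy algorithm reaches a $1-\epsilon$ fraction of the target with $1+\ln(1/\epsilon)$ times the optimal budget, and that it can do so in the optimal time. They also showed that extra time does not improve this trade-off on directed networks, and they left optimal approximation bounds as an open question.

Their lower bounds for the independent cascade (IC) model use a bipartite network whose arcs point from sets to elements. If the directions are removed, influence returns from the elements to the sets, and one seed covers a whole component. Yet many networks of interest are undirected. One of their own experiments uses a coauthorship network with the same probability on every edge.

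There is reason to expect undirected networks to be much easier. When all probabilities equal 1, directed MINTIME is the robust asymmetric $k$-center problem, which admits no approximation (Gørtz and Wirth 2006). Undirected MINTIME is then $k$-center with outliers, which can be approximated within a constant with no budget overrun and no shortfall (Charikar et al. 2001). This suggests a basic question: *on an undirected network, do a constant times as many seeds, and perhaps more time, suffice to match the optimal campaign?*

We prove that they do not, for any fixed edge probability strictly between 0 and 1.

### 1.1 Our Contributions

All our results concern the IC model on undirected graphs with unit costs and a fixed probability $p\in(0,1)$ on every edge. The algorithmic lower bounds assume P ≠ NP.

- For every constant $\beta$ there is an $\epsilon>0$ for which it is NP-hard to tell whether $k$ seeds reach a threshold $\eta$, or no $\beta k$ seeds come within $\epsilon n$ of it (Section 4, Theorem 1). The degrees are bounded in terms of $p$ and $\beta$.

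- Hence MINTSS has no constant-factor approximation, even with a small constant relative shortfall. Likewise, no constant multiple of the budget lets an efficient algorithm match the optimum of MAXINF (Section 4, Theorem 2).

- Seed minimization with a probabilistic coverage guarantee has no constant-factor approximation either (Section 4, Corollary 1).

- MINTIME has no tricriteria approximation with a constant budget overrun and a sufficiently small constant shortfall, whatever the slack in time (Section 5, Theorem 3).

The shortfall must tend to 0 as $\beta$ grows, because of the greedy guarantee. In our proof it does so at a tower-type rate.

Section 2 gives the background and Section 3 reviews related work. Section 6 concludes with open problems.

## 2 Preliminaries

Let $G$ be an undirected graph with $n$ nodes and a probability on each edge. In the IC model the seeds are active at time 0. Each newly active node has one chance to activate each inactive neighbor in the next step, and it succeeds with the probability of the edge. We write $\sigma^R(S)$ for the expected number of nodes active at time $R$, and $\sigma(S)=\sigma^n(S)$ for the final expected spread.

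Each edge is tried at most once. We may therefore declare each edge *open* in advance, independently and with its own probability. A node $v$ is eventually active exactly when an open path joins it to $S$, an event we write as $v\leftrightarrow S$. The *cluster* of $v$ is its component in the graph of open edges.

An edge has *capacity* $\kappa$ if it is closed with probability $\exp(-\kappa)$. Parallel edges thus add their capacities. Our intermediate networks have parallel edges, but the final graph is simple.

**Problem 1 (MINTSS).** Given $G$ and $\eta\le n$, minimize $|S|$ subject to $\sigma(S)\ge\eta$.

**Problem 2 (MINTIME).** Given $G$, $k$ and $\eta$, minimize $R$ subject to $\sigma^R(S)\ge\eta$ for some $S$ with $|S|\le k$.

We use two classical results.

**Fact 1** (Arora et al. 1998; Raz 1998; see Feige 1998). A *Label Cover* instance is a bipartite graph with a map $\pi_f:\Sigma\to\Sigma$ on each edge $f$. A labeling of the nodes by $\Sigma$ satisfies $f$ if $\pi_f$ sends the label of its left end to the label of its right end. For every $s>0$ there are constants $\Sigma,d_1,d_2$ such that, on graphs with all left degrees $d_1$ and all right degrees $d_2$, it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies at most an $s$ fraction of them.

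**Fact 2** (Erdős and Rényi 1960). Let $\theta\in(0,1)$ and $c=-\ln(1-\theta)/\theta$. Consider a random graph on $M$ nodes with edge probability $(c+o(1))/M$. The sizes of its largest and second largest components, divided by $M$, converge in probability to $\theta$ and $0$.

## 3 Related Work

The closest result is due to Schoenebeck and Tao (2019). They prove that MAXINF on undirected IC networks is NP-hard to approximate within $1-\tau$, for some constant $\tau>0$. By submodularity, any $\beta k$ seeds include $k$ seeds with at least a $1/\beta$ fraction of their spread. Their theorem therefore excludes overrun factors close to 1. To our knowledge, no stronger lower bound was known for undirected MINTSS.

The logarithmic bounds of Goyal et al. (2010) and Zhang et al. (2014) use directed networks. Chen (2008) proves strong hardness for deterministic thresholds, but the spread in that model is not submodular. On the algorithmic side, Khanna and Lucier (2014) and de Azevedo and Hennebelle (2026) study how percolation inequalities can give better guarantees on undirected networks.

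A deterministic relative of MINTSS is source location, in which sources must be placed so that each node can receive a prescribed flow. On undirected networks with unit costs it is solvable in polynomial time (Arata et al. 2002). With general costs it is as hard as set cover (Sakashita et al. 2008). From the latter reduction we borrow the idea of balancing the edges of each set node against a single helper node.

We borrow three further ingredients. Lemma 1 is the set cover construction of Lund and Yannakakis (1994). The fan in Lemma 2 is a minor variant of the gadget with which Gladkov et al. (2024, Lemma 4.1) disproved the bunkbed conjecture. They observed that its ends are far more correlated than their connection probability suggests. Finally, simulating arbitrary probabilities by series-parallel networks goes back to Moore and Shannon (1956).

## 4 Minimum Target Set Selection

### 4.1 An Inapproximability Result

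**Theorem 1.** *Fix $p\in(0,1)$ and $\beta\ge1$. There are $\epsilon>0$ and $\Delta$ such that the following is NP-hard. Given $k$, $\eta\le n$ and a simple undirected graph with $n$ nodes, maximum degree at most $\Delta$ and probability $p$ on every edge, distinguish between:*

- *(Yes) some set $S$ with $|S|\le k$ has $\sigma(S)\ge\eta$;*
- *(No) every set $A$ with $|A|\le\beta k$ has $\sigma(A)<\eta-\epsilon n$.*

**Theorem 2.** *Let $p,\beta,\epsilon,\Delta$ be as in Theorem 1. Unless P = NP, no polynomial time algorithm guarantees either of the following on the graphs of that theorem:*

1. *for MINTSS, a set $A$ with $|A|\le\beta\cdot OPT$ and $\sigma(A)\ge(1-\epsilon)\eta$;*
2. *for MAXINF, a set $A$ with $|A|\le\beta k$ and $\sigma(A)\ge(1-\epsilon)\max_{|S|\le k}\sigma(S)$.*

The rest of this section proves these results. A *constant* is a quantity that depends only on $p$ and $\beta$.

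We reduce from a special form of set cover. A *two-block instance* with parameters $q,T$ has a set $\mathcal B$ of *blocks*, divided into left and right blocks, and a set $\mathcal E$ of *elements*. Each block has $q$ *candidates* of its own. Each element $e$ has a left block, a right block and a *level* in $\{1,\dots,T\}$. It is covered by the candidates in a given set $\mathrm{cov}(e)$, all of which belong to its two blocks. Every block belongs to exactly one element of each level, so $|\mathcal E|=T|\mathcal B|/2$.

**Lemma 1.** *For every $\lambda\ge1$ there are $q,T\ge2$ and $\epsilon_0\in(0,1)$ for which it is NP-hard to distinguish between two-block instances in which*

- *(Yes) some choice of one candidate per block covers all elements;*
- *(No) every set of at most $\lambda|\mathcal B|$ candidates leaves at least $\epsilon_0|\mathcal E|$ elements uncovered.*

Lemma 1 is proved in Appendix A. We apply it with $\lambda=4\beta$ and put $\zeta=\epsilon_0/10$.

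The idea of the reduction is as follows. Some nodes, called *grounds*, are always seeded. Each element $e$ has a heavy *root*, which is usually connected to a ground. We study the rare event that the cluster of the root reaches into the network and still avoids every ground. The network is built so that, given this event, the cluster almost certainly contains all of $\mathrm{cov}(e)$. Thus one seed in $\mathrm{cov}(e)$ prevents nearly all of the loss. Sections 4.2 and 4.3 carry this out assuming that only candidates and grounds can be seeded. Section 4.4 removes that assumption.

### 4.2 Correlation Without Connection

Our main gadget makes it much cheaper to cut two nodes off from a third together than separately, while almost never connecting the two.

**Lemma 2.** *For every $D_0\ge1$ there are numbers $D\ge D_0$ and $y\ge2D$, and a graph with distinguished nodes $u,m,a$ and probability $1/2$ on every edge, such that*

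1. $\Pr[u\nleftrightarrow\{m,a\}]=\Pr[m\nleftrightarrow\{u,a\}]=\exp(-y)$;
2. $\Pr[a\nleftrightarrow\{u,m\}]=\exp(-2y+2D)$;
3. $\Pr[u\leftrightarrow m\mid a\nleftrightarrow\{u,m\}]\le\exp(-2D)$.

We call this graph a *coupler* on $(u,m;a)$ with parameters $(y,D)$.

**Proof.** A *fan* of length $h\ge1$ is a path $u,v_1,\dots,v_h,m$ together with the spokes $av_1,\dots,av_h$. Let $F_1$ and $F_2$ be the probabilities of $u\nleftrightarrow\{m,a\}$ and $a\nleftrightarrow\{u,m\}$ in one fan. Summing over the length of the open run that starts at $u$ gives

$$F_1=\sum_{i=0}^{h}2^{-(i+1)}2^{-i}=\tfrac23\bigl(1-4^{-h-1}\bigr).$$

For $F_2$, suppose first that at least two path edges are closed. The open runs from $u$ and $m$ then contain $i\le h-1$ interior nodes in total, divided between them in $i+1$ possible ways. There are $h+2$ further states of the path, those with at most one closed edge, and in these all spokes must be closed. Hence

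$$F_2=\sum_{i=0}^{h-1}(i+1)4^{-i-1}+(h+2)2^{-2h-1}=\frac49+\frac{3h+10}{18}\,4^{-h}.$$

Put $J=\ln(F_2/F_1^2)$. Then $J\to0$ as $h\to\infty$. Since $F_1\le2/3$,

$$J\ \ge\ \ln\Bigl(1+\frac{3h+10}{8}\,4^{-h}\Bigr)\ \ge\ \frac{3h}{16}\,4^{-h}.$$

Given $a\nleftrightarrow\{u,m\}$, the fan joins $u$ to $m$ with probability $2^{-2h-1}/F_2\le\frac98 4^{-h}\le 6J/h$.

Now take $N=\lceil 2D_0/J\rceil$ fans that share only $u,m,a$, and set $y=-N\ln F_1$ and $D=NJ/2$. Claims 1 and 2 follow from independence. For large $h$ we have $J\le\ln(3/2)$, which gives $y\ge2D$ and $D_0\le D\le D_0+1$. The fans remain independent under the conditioning in claim 3. The probability in that claim is therefore at most $6NJ/h=12D/h$, which is below $\exp(-2D)$ for large $h$. ∎

### 4.3 Encoding the Covering Instance

**Parameters.** Put

$$\Delta_0=T+q+5,\qquad \mu=\ln(2\Delta_0^2),\qquad c_0=(3T+2q)\mu+2T,\qquad L=\ln(3/\zeta).$$

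Define $\rho_1,\dots,\rho_T$ in order by

$$\rho_t=L+c_0+4q\sum_{j<t}\rho_j. \tag{1}$$

Then use Lemma 2 to choose coupler parameters $(y_1,D_1),\dots,(y_T,D_T)$ in order, with

$$D_t\ \ge\ L+c_0+4q\sum_{j\le T}\rho_j+3\sum_{j<t}y_j. \tag{2}$$

**The network $H$.** Each block $B$ contributes its candidates, a *ground* $g_B$, and *ports* $x_{B,1},\dots,x_{B,T}$. We write $x_{B,T+1}=g_B$, and $\Gamma$ denotes the set of grounds. Each element $e$ contributes a *root* $u_e$. All these nodes are called *terminals*. The level of $x_{B,t}$ is $t$, and the level of $u_e$ is that of $e$.

The terminals are joined by the following *links*, each of which is an edge or a coupler.

- **Switches.** Let $e$ have level $t$, left block $B$ and right block $B'$. Write
$$u=u_e,\quad m=x_{B,t},\quad a=x_{B,t+1},\quad m'=x_{B',t},\quad a'=x_{B',t+1}.$$
The *switch* of $e$ consists of a coupler on $(u,m;a)$ with parameters $(y_t,D_t)$, an edge $mm'$ of capacity $y_t-D_t$, and an edge $m'a'$ of capacity $y_t$. This switch has level $t$.

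- **Entry edges.** In the same notation, $u$ is joined to $m'$ by an edge of probability $1/2$. This edge is not part of the switch.

- **Candidate edges.** Whenever a candidate $s$ of block $B$ covers the level-$t$ element of $B$, we add the edges $sx_{B,t}$ and $sx_{B,1}$, each of capacity $\rho_t$.

- **Anchors.** Every terminal other than a ground is joined to the ground of its block by an edge of capacity $\mu$. A root uses its left block.

The network $H$ has constant maximum degree and $O(|\mathcal E|)$ nodes.

Let $K$ be a set of terminals. A link *separates* $K$ if it contains no open path from a terminal in $K$ to a terminal outside $K$. The *cost* of the link for $K$ is minus the logarithm of the probability of this event. Let $\mathrm{cut}(K)$ be the total cost of all links. Links are independent, so all of them separate $K$ with probability $\exp(-\mathrm{cut}(K))$.

Let $\mathcal K_e$ be the set of terminals in the cluster of $u_e$. For a seed set $A$ of terminals, define

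$$Z_e(A)=\Pr\bigl[\mathcal K_e\ne\{u_e\},\ \mathcal K_e\cap A=\emptyset\bigr].$$

If $e$ has level $t$, left block $B$ and right block $B'$, let $K_e^*$ consist of

- the ports $x_{B,j}$ and $x_{B',j}$ with $j\le t$,
- the roots of the elements of level at most $t$ whose left block is $B$, and
- the candidates in $\mathrm{cov}(e)$.

**Lemma 3.** *Let $A$ consist of $\Gamma$ and some candidates.*

1. *If $A\cap\mathrm{cov}(e)=\emptyset$, then $Z_e(A)\ge\frac12\exp(-\mathrm{cut}(K_e^*))$.*
2. *If $A\cap\mathrm{cov}(e)\ne\emptyset$, then $Z_e(A)\le\exp(-\mathrm{cut}(K_e^*)-L)$.*

**Proof.** Write $K^*=K_e^*$, and let $t,B,B'$ be as above.

For claim 1, suppose that every link separates $K^*$ and that the entry edge of $e$ is open. Both ends of that edge lie in $K^*$, so this has probability $\frac12\exp(-\mathrm{cut}(K^*))$. In this event $\{u_e\}\ne\mathcal K_e\subseteq K^*$, and $K^*$ avoids $A$.

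For claim 2, we show that every set $K\ne\{u_e\}$ with $u_e\in K$ and $K\cap A=\emptyset$ satisfies

$$\Pr[\mathcal K_e=K]\ \le\ \exp\bigl(-\mathrm{cut}(K^*)-L-\mu|K|\bigr). \tag{3}$$

To see that this suffices, call two terminals other than grounds adjacent if they share a link. This graph has maximum degree at most $\Delta_0$, and every possible value $K$ of $\mathcal K_e$ that avoids $\Gamma$ is connected in it. A connected set of size $i$ containing $u_e$ is traced by a walk of length $2(i-1)$ from $u_e$, so there are at most $\Delta_0^{2i}$ such sets. Hence $\sum_K\exp(-\mu|K|)\le\sum_{i\ge1}2^{-i}=1$, and claim 2 follows from (3).

*The cost of a switch.* Identify each terminal with the indicator of its membership in the set under consideration. By Lemma 2, a switch with parameters $(y,D)$ costs

$$y[u\ne a]+y[m\ne a]-2D[u\ne a][m\ne a]+(y-D)[m\ne m']+y[m'\ne a'].$$

Call the switch *passive* if $u=m=a$ and $m'=a'$. Given $a$ and $a'$, there is exactly one passive state, and it costs at most $y-D$. Every other state costs at least $y$, because $2y-2D\ge y$.

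*The cost of $K^*$.* By inspection, every switch other than that of $e$ is passive for $K^*$. The switch of $e$ has $a=a'=0$ and $u=m=m'=1$, and it costs $3y_t-2D_t$. At each level below $t$ at most two switches touch $K^*$, and no switch above level $t$ does. So the switches of level $j$ cost at most $3y_j$ in total, for every $j$.

The candidate edges cost at most $4q\sum_{j\le T}\rho_j$, since only those of $B$ and $B'$ touch $K^*$. Finally, $|K^*|\le3T+2q$ and at most $2T$ entry edges touch $K^*$. The anchors and entry edges therefore cost at most $c_0$.

**Case 1: $K$ and $K^*$ differ on a root or a port.** Let $\ell$ be the highest level at which they differ. Switches above level $\ell$ have the same cost for both sets. Each switch of level $\ell$ has the same values of $a,a'$ for both sets, and at least one of these switches has different values of $(u,m,m')$.

If such a switch belongs to an element other than $e$, it is passive for $K^*$ and not for $K$. It then costs at least $D_\ell$ more for $K$.

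Suppose instead that it is the switch of $e$, so that $\ell=t$, $u=1$ and $a=a'=0$. The only links at $u$ are its coupler, its entry edge and its anchor. Since $K\ne\{u\}$, the possibilities are as follows.

| $(m,m')$ | Cost | Further condition for $\mathcal K_e=K$ |
|---|---|---|
| $(1,1)$, as in $K^*$ | $3y_t-2D_t$ | |
| $(0,1)$ | $3y_t-D_t$ | |
| $(1,0)$ | $3y_t-3D_t$ | the coupler joins $u$ to $m$ |
| $(0,0)$ | $y_t$ | impossible |

By claim 3 of Lemma 2, the further condition in the third row contributes a factor of at most $\exp(-2D_t)$. So in every row but the first, the switch is compatible with $\mathcal K_e=K$ with probability at most $\exp(-(3y_t-2D_t)-D_t)$.

Let $c^*$ be the total cost for $K^*$ of the switches of level at least $\ell$. Using only these switches and the anchors of $K$, we obtain

$$\Pr[\mathcal K_e=K]\le\exp(-c^*-D_\ell-\mu|K|).$$

On the other hand,

$$\mathrm{cut}(K^*)\le c^*+3\sum_{j<\ell}y_j+4q\sum_{j\le T}\rho_j+c_0\le c^*+D_\ell-L$$

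by (2). This gives (3).

**Case 2: $K$ and $K^*$ agree on all roots and ports.** All switches then have the same cost for both sets. Let $s$ be a candidate of $B$ or $B'$. Among the levels $j$ at which $s$ covers an element, let $\mathrm{lo}(s)$ be the sum of $\rho_j$ over $j\le t$, and $\mathrm{hi}(s)$ the sum over $j>t$. The ports of its block lie in both sets up to level $t$, and in neither set above that level. So the candidate edges at $s$ cost $\mathrm{hi}(s)$ if $s$ is in the set, and $\mathrm{hi}(s)+2\,\mathrm{lo}(s)$ if it is not.

If $s\notin\mathrm{cov}(e)$, then $\mathrm{lo}(s)\le\sum_{j<t}\rho_j$. Thus the candidate edges cost at most $\sum_s\mathrm{hi}(s)+4q\sum_{j<t}\rho_j$ for $K^*$. The set $K$ avoids $A$, so it omits some $s\in\mathrm{cov}(e)$, and this $s$ has $\mathrm{lo}(s)\ge\rho_t$. Thus the candidate edges cost at least $\sum_s\mathrm{hi}(s)+2\rho_t$ for $K$. Hence

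$$\mathrm{cut}(K)\ \ge\ \mathrm{cut}(K^*)-c_0-4q\sum_{j<t}\rho_j+2\rho_t+\mu|K|.$$

Now (1) gives (3). ∎

Give the root $u_e$ the weight $W_e=\lceil2\exp(\mathrm{cut}(K_e^*))\rceil$, and let $W$ be a constant upper bound on these weights. Put

$$\Phi=\sum_e W_e\Pr[\mathcal K_e\ne\{u_e\}].$$

For $A$ as in Lemma 3, the expected weight of the active roots is $\Phi-\sum_eW_eZ_e(A)$. Let $\mathrm{unc}(A)$ be the number of elements that the candidates in $A$ leave uncovered. Since $3\exp(-L)=\zeta$, Lemma 3 yields

$$\sum_eW_e\Pr\nolimits_H[u_e\leftrightarrow A]\ \le\ \Phi-\mathrm{unc}(A), \tag{4}$$

$$\sum_eW_e\Pr\nolimits_H[u_e\leftrightarrow A]\ \ge\ \Phi-\zeta|\mathcal E|\qquad\text{if }\mathrm{unc}(A)=0. \tag{5}$$

### 4.4 Allowing Every Node as a Seed

In $H$, an algorithm could simply seed the roots. To prevent this, we replace each node that should not be seeded by a slightly supercritical random graph. Its giant component behaves like the original node, but any particular seed is unlikely to lie in it.

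We first show that the activation of a root is essentially a local event. Put $\xi=\zeta/(2W)$. Let $h$ be the greatest length of a fan in $H$, and choose an integer $r\ge2$ with $2^{-r/(h+1)}\le\xi$. Let $b$ be a constant bound on the number of nodes within distance $r$ of any node of $H$.

Let $H_e$ be the subgraph induced by the nodes within distance $r$ of $u_e$. Let $\mathrm{In}_e(A)$ be the event that an open path in $H_e$ joins $u_e$ to $A$. Let $\mathrm{Out}_e$ be the event that such a path joins $u_e$ to a node at distance $r-1$.

**Lemma 4.** *If $A\supseteq\Gamma$, then*

$$\Pr[\mathrm{In}_e(A)]\ \le\ \Pr\nolimits_H[u_e\leftrightarrow A]\ \le\ \Pr[\mathrm{In}_e(A)\cup\mathrm{Out}_e]\ \le\ \Pr[\mathrm{In}_e(A)]+\xi.$$

**Proof.** Only the last inequality needs an argument. Suppose that $\mathrm{Out}_e$ occurs and $\mathrm{In}_e(A)$ does not. Then some open simple path from $u_e$ reaches distance $r-1$ without exceeding it and without visiting a ground.

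Such paths use no anchors. We can therefore reveal all other edges and choose one such path before looking at the anchors. It has at least $r$ nodes, of which at least $r/(h+1)$ are terminals. Their anchors lie in $H_e$ and must all be closed. This has probability at most $2^{-r/(h+1)}\le\xi$. ∎

**The network $H_M$.** Put $\theta=\zeta/(4\beta bW)$, let $c$ be as in Fact 2, and let $M$ be a large integer. Call the candidates and grounds *kept*, and all other nodes of $H$ *inflated*. This includes the interior nodes of the fans.

For a kept node $v$, let $V_v=\{v\}$ and $n_v=1$. For an inflated node $v$, let $V_v$ be a set of $M$ new nodes and let $n_v=\theta M$. We call $V_v$ the *cloud* of $v$. The network $H_M$ has two kinds of edges.

- Every two nodes of the same cloud are joined by an *internal* edge of capacity $c/M$.
- For each edge $vw$ of $H$ of capacity $\kappa$, every node of $V_v$ is joined to every node of $V_w$ by a *cross* edge of capacity $\kappa/(n_vn_w)$.

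Choose $\ell_0\ge2$ so that $\kappa_0=-\ln(1-p^{\ell_0})\le M^{-3}$, and round each capacity up to a multiple of $\kappa_0$.

For a set $A$ of nodes of $H_M$, let $\varphi_e(A)$ be the expected number of nodes of $V_{u_e}$ connected to $A$, divided by $\theta M$. Let $\bar A$ consist of $\Gamma$ and the candidates in $A$. Let $U_e$ be the union of the clouds of the nodes of $H_e$.

**Lemma 5.** *If $M$ is a sufficiently large constant, the following hold for every element $e$.*

1. *If $S\supseteq\Gamma$ consists of kept nodes, then $\varphi_e(S)\ge\Pr_H[u_e\leftrightarrow S]-2\xi$.*
2. *For every $A$, we have $\varphi_e(A)\le\Pr_H[u_e\leftrightarrow\bar A]+2\xi+\theta|A\cap U_e|$.*

**Proof.** Asymptotic notation refers to $M\to\infty$. All estimates are uniform in the instance, in $e$ and in $A$, because $H_e$ has constant size and its capacities come from a fixed finite set.

Reveal the internal edges of the clouds of $H_e$. The *core* $C_v$ is the largest component of $V_v$, with ties broken uniformly at random. The other components are *fragments*. A kept node is its own core. Let $X$ be the largest size of a fragment in these clouds. Fact 2 and bounded convergence give

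$$\mathbb E\,\bigl||C_v|/n_v-1\bigr|=o(1),\qquad \mathbb E X=o(M). \tag{6}$$

Declare an edge $vw$ of $H_e$ open if one of its cross edges is open and joins $C_v$ to $C_w$. We call the result the *core graph*. Given the internal edges, its edges are independent. An edge of capacity $\kappa$ in $H_e$ has capacity $\kappa|C_v||C_w|/(n_vn_w)+O(1/M)$ in the core graph. By (6), the law of the core graph is within total variation distance $o(1)$ of the law of the open edges of $H_e$.

If $\mathrm{In}_e(S)$ holds in the core graph, then all of $C_{u_e}$ is active. Claim 1 now follows from (6) and Lemma 4.

For claim 2, note that $\varphi_e(A)\le1/\theta$ always. So we may assume $|A\cap U_e|<\theta^{-2}$. Consider the following bad events, which refer only to the clouds and cross edges of $H_e$:

- (i) some fragment meets two open cross edges;
- (ii) some fragment contains a seed and meets an open cross edge;
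- (iii) the core of some inflated node contains a seed.

A node in the cloud of an inflated node meets $O(1/M)$ open cross edges in expectation. Given the internal edges, event (i) therefore has probability at most $\sum_F O(|F|^2/M^2)=O(X/M)$, where $F$ ranges over the fragments. Event (ii) has conditional probability $O(\theta^{-2}X/M)$. By (6), both have probability $o(1)$. By symmetry, a given node of an inflated cloud lies in its core with probability $\theta+o(1)$. So (iii) has probability at most $\theta|A\cap U_e|+o(1)$.

Suppose that no bad event occurs and that $C_{u_e}$ is active. Follow a simple open path from $C_{u_e}$ to a seed. Until it reaches the core of a node at distance $r-1$ from $u_e$, it can enter only clouds of nodes at distance at most $r-1$. All cross edges of these clouds belong to $H_e$. The path cannot enter a fragment of such a cloud, since by (i) it could not leave and by (ii) it could not end there.

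The path thus moves from core to core until it reaches distance $r-1$ or a seed. In the second case the seed is a kept node, by (iii). Hence $\mathrm{In}_e(\bar A)\cup\mathrm{Out}_e$ holds in the core graph. By Lemma 4,

$$\Pr[C_{u_e}\text{ is active}]\le\Pr\nolimits_H[u_e\leftrightarrow\bar A]+\xi+\theta|A\cap U_e|+o(1).$$

Finally, an active fragment of $V_{u_e}$ contains a seed or meets an open cross edge. Given the internal edges, the expected total size of such fragments is at most $\theta^{-2}X+\sum_FO(|F|^2/M)=O(X)$. Claim 2 follows from (6). ∎

### 4.5 Completing the Reduction

**Proof of Theorem 1.** Fix $M$ as in Lemma 5. We obtain $G$ from $H_M$ in two steps. First, replace each edge of capacity $i\kappa_0$ by $i$ internally disjoint paths of $\ell_0$ edges each. Second, attach $\Lambda W_e$ new leaves to every node of $V_{u_e}$, where $\Lambda$ is an integer chosen below.

Give every edge of $G$ probability $p$. The connections among the nodes of $H_M$ then have exactly the same law in $G$ as in $H_M$.

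Put $k=2|\mathcal B|\le2|\mathcal E|$ and $\nu=p\Lambda\theta M$. The number $n_0$ of nodes other than the new leaves is $O(|\mathcal E|)$ and does not depend on $\Lambda$. So we can choose a constant $\Lambda$ with

$$n_0+\beta k\le\zeta\nu|\mathcal E|.$$

The graph $G$ is simple, has constant maximum degree, and has $n=O(|\mathcal E|)$ nodes. Choose a constant $\epsilon>0$ with $\epsilon n<4\zeta\nu|\mathcal E|$, and a rational number $\eta$ with

$$\nu(\Phi-3\zeta|\mathcal E|)\ \le\ \eta\ \le\ \nu(\Phi-2\zeta|\mathcal E|).$$

We have $\eta\le n$, since $\nu\Phi$ is at most the number of leaves.

The construction takes polynomial time. The rounded capacities, the weights $W_e$ and the probabilities $\Pr[\mathcal K_e=\{u_e\}]$ depend only on neighborhoods of constant size. They can therefore be read from a fixed table, with enough precision to compute $\eta$.

*Yes instances.* Let $S$ consist of $\Gamma$ and a cover with one candidate per block, so that $|S|=k$. Counting only the leaves, and using Lemma 5 and (5),

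$$\sigma(S)\ \ge\ \nu\sum_eW_e\varphi_e(S)\ \ge\ \nu\bigl(\Phi-\zeta|\mathcal E|-2\xi W|\mathcal E|\bigr)\ \ge\ \eta.$$

*No instances.* Let $A$ be any set of at most $\beta k$ nodes of $G$. Replace each seed inside one of the new paths by the two ends of that path, and each seeded leaf by its neighbor. The result is a set $A'$ of nodes of $H_M$ with $|A'|\le4\beta|\mathcal B|\le4\beta|\mathcal E|$. Every node of $H_M$ that is connected to $A$ is also connected to $A'$. Hence

$$\sigma(A)\ \le\ \nu\sum_eW_e\varphi_e(A')+n_0+|A|.$$

Each node of $H_M$ lies in at most $b$ of the sets $U_e$. Lemma 5 and (4) therefore give

$$\begin{aligned}
\sigma(A)&\le\nu\bigl(\Phi-\mathrm{unc}(A')+2\xi W|\mathcal E|+\theta bW|A'|+\zeta|\mathcal E|\bigr)\\
&\le\nu\bigl(\Phi-\mathrm{unc}(A')+3\zeta|\mathcal E|\bigr).
\end{aligned}$$

If $\mathrm{unc}(A')\ge\epsilon_0|\mathcal E|=10\zeta|\mathcal E|$, this is at most $\eta-4\zeta\nu|\mathcal E|<\eta-\epsilon n$. We have shown the following, for every two-block instance:

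> (∗) If $|A|\le\beta k$ and $\sigma(A)\ge\eta-\epsilon n$, then $A'$ contains at most $4\beta|\mathcal B|$ candidates, and they leave fewer than $\epsilon_0|\mathcal E|$ elements uncovered.

In a No instance of Lemma 1 there is no such set of candidates. The theorem follows. ∎

**Proof of Theorem 2.** On a Yes instance, either kind of algorithm returns a set $A$ with $|A|\le\beta k$ and $\sigma(A)\ge\eta-\epsilon n$. The conclusion of (∗) can be checked in polynomial time, without evaluating $\sigma$. It holds for this $A$, and it holds for no set on a No instance. The algorithm would therefore decide the problem of Lemma 1. ∎

The same argument excludes randomized algorithms with constant success probability, unless NP = RP.

Zhang et al. (2014) require the coverage to be reached with a given probability rather than in expectation. Our lower bound carries over to their problem.

**Corollary 1.** *Fix $p,P\in(0,1)$. On undirected graphs with probability $p$ on every edge, consider minimizing the number of seeds that activate a given number of nodes with probability at least $P$. This problem is NP-hard to approximate within any constant.*

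**Proof.** Choose a constant $w$ with $\exp(-\epsilon^2w/2)<\min(P,1-P)$. Start the reduction from $w$ disjoint copies of the Label Cover instance. This changes neither its value nor the constant $\epsilon$.

The graph $G$ now consists of $w$ disjoint copies of one graph. For any seed set, the number of active nodes is a sum of $w$ independent variables with values in $[0,n/w]$. By Hoeffding's inequality, it deviates from its mean by $\epsilon n/2$ or more in a given direction with probability at most $\exp(-\epsilon^2w/2)$.

Take the target $\eta-\epsilon n/2$. In a Yes instance, $k$ seeds reach it with probability greater than $P$. In a No instance, every set of at most $\beta k$ seeds reaches it with probability less than $P$. ∎

## 5 MINTIME

Following Goyal et al. (2010), an $(\alpha,\beta,\gamma)$-approximation for MINTIME returns, on every feasible instance, a set $A$ with $|A|\le\beta k$ and $\sigma^R(A)\ge\gamma\eta$ for some $R\le\alpha R_{OPT}$. Here $R_{OPT}$ is the optimal time.

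If every edge of an undirected graph has probability 1, there is a $(3,1,1)$-approximation (Charikar et al. 2001). Any fixed probability strictly between 0 and 1 rules out a guarantee of this kind.

**Theorem 3.** *Let $p,\beta,\epsilon,\Delta$ be as in Theorem 1. Unless P = NP, MINTIME has no polynomial time $(\alpha,\beta,1-\epsilon)$-approximation on undirected graphs with maximum degree at most $\Delta$ and probability $p$ on every edge. This holds for every $\alpha\ge1$, even if $\alpha$ depends on the input.*

**Proof.** Run the algorithm on the instance $(G,k,\eta)$ of Theorem 1, stopping it if it exceeds its polynomial time bound. A Yes instance is feasible, because $\sigma^n(S)=\sigma(S)\ge\eta$. On such an instance the output satisfies $|A|\le\beta k$ and

$$\sigma(A)\ge\sigma^R(A)\ge(1-\epsilon)\eta\ge\eta-\epsilon n.$$

Accept if the algorithm returns a set for which the conclusion of (∗) holds. This accepts every Yes instance and no No instance. ∎

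## 6 Conclusions

We showed that, unless P = NP, symmetric influence does not make seed minimization approximable within a constant under the IC model. This remains true with a uniform edge probability, bounded degrees, a small coverage shortfall and unlimited extra time. The hardness comes from the randomness of the cascade, since undirected MINTSS is trivial when $p=1$.

Several questions remain. The constants in Section 4.3 form a tower whose height grows with $\beta$, and we have not determined how the optimal overrun on undirected networks grows with $n$ or with $1/\epsilon$. In particular, our results do not show that the logarithmic overrun of the greedy algorithm is necessary there. Our graphs also contain subdivisions of large cliques, so the reduction says nothing about planar networks.

## Appendix A: Proof of Lemma 1

Apply Fact 1 with $s=1/(64\lambda^2)$. Replace each left node by $d_1$ copies and each right node by $d_2$ copies. Replace each edge by all edges between the copies of its ends, with the same map. The new graph is $d$-regular with $d=d_1d_2$. The largest satisfiable fraction of edges is unchanged, as one sees by labeling each original node according to a random copy. Split the edges into $d$ perfect matchings.

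Each node $x$ becomes a block with candidates $(x,i)$ for $i\in\Sigma$, so $q=|\Sigma|$. For each edge $f=xx'$, with $x$ on the left, and each $Q\subseteq\Sigma$, create an element $(f,Q)$ with

$$\mathrm{cov}(f,Q)=\{(x,i):\pi_f(i)\in Q\}\cup\{(x',i):i\notin Q\}.$$

Its level is determined by the pair consisting of $Q$ and the matching that contains $f$. There are $T=d\,2^q$ levels, and each block belongs to exactly one element of each.

A labeling that satisfies all edges gives one candidate per block, and these candidates cover every element.

Now suppose that no labeling satisfies more than an $s$ fraction of the edges. Take at most $\lambda|\mathcal B|$ candidates, and let $A_x\subseteq\Sigma$ be the labels chosen in block $x$. By regularity, the average of $|A_x|+|A_{x'}|$ over the edges $xx'$ is at most $2\lambda$. So this sum exceeds $8\lambda$ on at most a quarter of the edges.

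Call an edge $f=xx'$ *good* if the sum is at most $8\lambda$ and $\pi_f(A_x)\cap A_{x'}\ne\emptyset$. Choosing a random label from each nonempty $A_x$ satisfies a good edge with probability at least $1/(16\lambda^2)$. Hence at most a $16\lambda^2s=1/4$ fraction of the edges are good.

At least half of the edges therefore have $\pi_f(A_x)\cap A_{x'}=\emptyset$. For each of them the element $(f,A_{x'})$ is uncovered. The lemma holds with $\epsilon_0=2^{-q-1}$. ∎
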